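# The exact asymptotic minimax regret of adversarial linear bandits on smooth convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the minimax regret of adversarial linear bandits depends on the action set, for every convex body with a $C^2$, positively curved boundary and the origin in its interior. The regret after $T$ rounds is $(\Gamma+o(1))\sqrt{T\ln T}$. Here $\Gamma^2$ is the least product of an exploration cost and a curvature-weighted variance, taken in the worst direction. The lower bound needs only one curved patch of the boundary. As an application, the regret on the $d$-dimensional elastic-net ball with mixing parameter $\eta<1$ is eventually of order $(\sqrt d+\eta d)\sqrt{T\ln T}$.

## 1 Introduction

This paper gives a formula for the leading term of the minimax regret of adversarial linear bandits in terms of the geometry of the action set. Bubeck and Cesa-Bianchi (2012) survey the model, and their Section 5.5 raises the question of which action sets allow better regret than the general bound.

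The known answers concern particular sets or give sufficient conditions. In dimension $d$, Bubeck, Cesa-Bianchi and Kakade (2012) obtain regret $O(d\sqrt{T\ln T})$ on every compact set when the scalar rewards lie in $[-1,1]$, and $O(\sqrt{dT\ln T})$ on the Euclidean ball. Shamir (2015) shows that simple modifications of the ball raise the regret to order $d\sqrt T$. For $\ell_p$ balls, Bubeck, Cohen and Li (2018) prove $\tilde O(\sqrt{dT})$ when $p\le2$ and $\Omega(d\sqrt T)$ when $p>2$ and $T$ is large. Kerdreux et al. (2021) extend the smaller rate to certain strongly convex sets, and Mayo (2026) attains it with high probability on the ball.

General complexity measures are also available (Lattimore and György, 2021; Foster et al., 2022). However, the resulting upper and lower bounds differ by a factor involving the metric entropy of the action set, so they do not distinguish $\sqrt{dT}$ from $d\sqrt T$.

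The result presented here settles the question asymptotically for all smooth, positively curved bodies around the origin. For each such body, the upper and lower bounds agree in the dimension, the logarithm and the leading constant. To our knowledge, no earlier characterization of this class is tight even up to logarithms.

Section 2 defines the constant and states the main results. Section 3 gives an algorithm that attains it, and Section 4 gives the matching adversary. Section 5 relates the constant to a finite-dimensional program and treats the Euclidean and elastic-net balls. Section 6 discusses the limits of the results.

### 1.1 Notation

The Euclidean norm is $|\cdot|$, and $|v|_H^2=v^{\mathsf T}Hv$. The vector of all ones is $\mathbf 1$, and $|\lambda|$ is the total mass of a measure $\lambda$. The action set $K$ has support function $h(\theta)=\max_{a\in K}\langle a,\theta\rangle$ and gauge $N$. The *gap* of an action is
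$$\Delta_\theta(a)=h(\theta)-\langle a,\theta\rangle .$$
In Sections 3 and 4, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They may depend on objects fixed before $T$, but never on the round or on the opponent.

## 2 Minimax regret and exploration cost

### 2.1 Formulation of the problem

Let $d\ge2$. Let $K\subset\mathbb R^d$ be a convex body with the origin in its interior, and let $B=-B$ be a convex body of reward vectors. In the classical setting, $K$ is symmetric and $B$ is its polar $K^\circ$.

In round $t$, the learner draws $a_t\in K$ from a distribution determined by its past actions and observations. It then receives and observes $y_t=\langle a_t,\ell_t\rangle$. The minimax regret is
$$R_T=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T\in B}\ \max_{u\in K}\ \mathbb E\sum_{t=1}^T\langle u-a_t,\ell_t\rangle .$$

Call $\theta\ne0$ *regular* if $h$ is $C^2$ near $\theta$ and $H_\theta=\nabla^2h(\theta)$ has rank $d-1$. The kernel of $H_\theta$ is then spanned by $\theta$, and $x_\theta=\nabla h(\theta)$ is the unique best action. All directions are regular exactly when $\partial K$ is $C^2$ with positive curvature (Schneider, 2014, Section 2.5).

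For regular $\theta$, the gauge $N$ is $C^2$ near $x_\theta$. Moreover, there is $\kappa>0$ such that, for all $m$ near $\theta$,
$$\nabla N(x_m)=m/h(m),\qquad \Delta_m(a)\ge\kappa|a-x_m|^2\quad\forall a\in K.\tag{1}$$
The claims about $N$ follow from the inverse function theorem, because $N^2/2$ is conjugate to $h^2/2$, whose Hessian is positive definite near $\theta$. For the inequality, $\langle a,m+v\rangle\le h(m+v)$ gives $\Delta_m(a)\ge\langle a-x_m,v\rangle-O(|v|^2)$, and we take $v$ to be a small fixed multiple of $a-x_m$.

### 2.2 Schemes and the main result

A *scheme* consists of a finite measure $\lambda$ on an index set, actions $a_\omega\in K$, and uniformly bounded functions $f_\omega:\mathbb R\to\mathbb R^d$, all jointly measurable, such that
$$\int f_\omega(\langle a_\omega,\ell\rangle)\,d\lambda(\omega)=\ell\qquad\forall\ell\in B.\tag{2}$$
It describes an unbiased, possibly nonlinear, estimator from bandit feedback. Its cost and variance in a regular direction $\theta$ are
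$$s_\theta=\int\Delta_\theta(a_\omega)\,d\lambda,\qquad g_\theta=\sup_{\ell\in B}\int|f_\omega(\langle a_\omega,\ell\rangle)|_{H_\theta}^2\,d\lambda .$$
Replacing $(\lambda,f)$ by $(k\lambda,f/k)$ multiplies the cost by $k$ and divides the variance by $k$. We remove this scale by taking the product, as Citi (2015) does for weighted sums of reciprocals:
$$\gamma(\theta)=\inf_{\text{schemes}}\sqrt{s_\theta\,g_\theta}=\inf_{\text{schemes}}\frac{s_\theta+g_\theta}2 .\tag{3}$$
This number does not change when $\theta$ is multiplied by a positive scalar.

**Theorem 1.** *Suppose that all directions are regular, and let $\Gamma=\sup_{\theta\neq0}\gamma(\theta)$. Then $0<\Gamma<\infty$ and*
$$\lim_{T\to\infty}\frac{R_T}{\sqrt{T\ln T}}=\Gamma .$$
*The same limit holds for the pseudo-regret against adversaries that adapt to past rounds.*

The lower bound requires no global smoothness.

**Theorem 2.** *For every $K$ and $B$ as in Section 2.1 and every regular $\theta$,*
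$$\liminf_{T\to\infty}\frac{R_T}{\sqrt{T\ln T}}\ge\gamma(\theta).$$

Any one scheme, such as probing the coordinate axes, shows that $\Gamma<\infty$. Positivity is shown in Section 5.1.

### 2.3 Certificates

A *certificate* at $\theta$ is a pair of random vectors $(\ell,w)\in B\times\mathbb R^d$, with $\mathbb E|w|^2<\infty$, such that
$$\mathcal I(a):=\mathbb E\,\big|\mathbb E[w\mid\langle a,\ell\rangle]\big|^2\le\Delta_\theta(a)\qquad\forall a\in K.$$
In words, no action reveals more about $w$ than it costs. The *value* of the certificate is $\mathbb E\langle w,H_\theta^{1/2}\ell\rangle$.

The next theorem connects our two bounds (proof in Appendix A.1). It is a local counterpart of the duality between estimation and information in Lattimore and György (2021).

**Theorem 3.** *For regular $\theta$, the supremum of the values of all certificates is $\gamma(\theta)$.*

## 3 An asymptotically optimal learner

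### 3.1 Algorithm

Assume that all directions are regular, and fix $c>\Gamma$. Each point of the sphere $\{h=1\}$ has a scheme with $s_\theta<1$ and $g_\theta<c^2$. For a fixed scheme, both quantities are continuous in $\theta$. By compactness, we can measurably assign one of finitely many schemes to each point of the sphere so that
$$s_\theta\le1-\epsilon,\qquad g_\theta\le c^2$$
for a fixed $\epsilon>0$. The masses and the functions of these schemes are uniformly bounded.

Put $\beta=c\sqrt{T/\ln T}$ and
$$\rho(u)=\min\Big\{1,\ \frac\beta u+\frac T{u^2}\Big\},\qquad\varphi(u)=\int_0^u(1-\rho(v))\,dv,\qquad\Phi(L)=\varphi(h(L)),$$
with $\rho(0)=1$. The convex potential $\Phi$ adapts the radial barrier of Bubeck, Cesa-Bianchi and Kakade (2012). Algorithm 1 plays $\nabla\Phi(L)$ on average, and it uses the distance from this point to the boundary to pay for exploration. The constant $\delta>0$ is chosen below, independently of $T$.

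> **Algorithm 1.** Start with $L=0$. In each round:
>
> 1. Set $\theta=L/h(L)$, or any point of the sphere if $L=0$. Take the scheme assigned to $\theta$. Set $\rho=\rho(h(L))$ and $q=\min\{\rho,\delta\}$.
> 2. With probability $q|\lambda|$, draw $\omega\sim\lambda/|\lambda|$, play $a_\omega$, observe $y$, and set $\hat\ell=f_\omega(y)/q$.
> 3. Otherwise, set $\hat\ell=0$ and play $\dfrac{(1-\rho)x_\theta-q\int a_\omega\,d\lambda}{1-q|\lambda|}$.
> 4. Update $L\leftarrow L+\hat\ell$.

### 3.2 Regret analysis

We first check that the action in step 3 lies in $K$. Let $v$ be its numerator. If $\rho\le1/2$, then (1) and $q\le\rho$ give
$$N(v)=1-\rho-q(|\lambda|-s_\theta)+O(q^2)\le1-q|\lambda|-\epsilon q+O(q^2).$$
If $\rho>1/2$, then $N(v)\le1/2+O(q)$. A small enough $\delta$ therefore ensures $q|\lambda|<1$ and $N(v)\le1-q|\lambda|$ in both cases.

Condition on the past and on $\ell_t$. By construction and by (2),
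$$\mathbb Ea_t=\nabla\Phi(L),\qquad\mathbb E\hat\ell=\ell_t,\qquad\mathbb E|\hat\ell|_{H_\theta}^2\le c^2/q,\qquad\mathbb E|\hat\ell|^2=O(1/q).$$
Write $u=h(L)$ and $D=\Phi(L+\hat\ell)-\Phi(L)-\langle\nabla\Phi(L),\hat\ell\rangle$.

If $u\le\sqrt T/2$, then $q=\delta$ and $|\hat\ell|=O(1)$. Since $\varphi$ vanishes on $[0,\sqrt T]$, we have $D=0$ for large $T$.

If $u>\sqrt T/2$, then $q\ge\delta\rho$, and $q\ge\beta/u$ for large $T$. In particular, $|\hat\ell|=O(u/\beta)=o(u)$. Homogeneity and uniform continuity of $\nabla^2h$ near the sphere give
$$0\le h(L+\hat\ell)-u-\langle x_\theta,\hat\ell\rangle=\frac{|\hat\ell|_{H_\theta}^2+o(|\hat\ell|^2)}{2u}.$$
Almost everywhere, $\varphi''(v)\le2\rho(v)/v$, which is at most $16\rho(u)/u$ for $v\ge u/2$. As $0\le\varphi'\le1$, it follows that
$$\mathbb ED\le\frac{c^2+o(1)}{2uq}+O\Big(\frac\rho{uq}\Big)\le\frac{c^2+o(1)}{2\beta}+O(T^{-1/2})=\frac{c^2+o(1)}{2\beta}.$$

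Let $\bar L=\mathbb E\sum_t\ell_t$, which is the expectation of the final $L$. Summing over the rounds and applying Jensen's inequality yields
$$\Phi(\bar L)\le\mathbb E\sum_t\langle a_t,\ell_t\rangle+\frac{(c^2+o(1))T}{2\beta}.$$
Since $h(\bar L)=O(T)$, we also have
$$h(\bar L)-\Phi(\bar L)=\int_0^{h(\bar L)}\rho(v)\,dv\le2\sqrt T+\beta\big(\tfrac12\ln T+O(1)\big).$$
Adding the two inequalities bounds the regret by $(c+o(1))\sqrt{T\ln T}$. The argument applies equally to adaptive adversaries. Letting $c\downarrow\Gamma$ proves the upper bound in Theorem 1.

## 4 A matching adversary

This section proves Theorem 2. Normalize $h(\theta)=1$, write $x=x_\theta$ and $H=H_\theta$, and fix $0<c<\gamma(\theta)$.

The adversary hides one direction near $\theta$ and increases the strength of its signal geometrically. Information bought in early rounds soon becomes obsolete, and this produces the logarithm.

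### 4.1 Moving a certificate

The learner's estimate of the hidden direction changes over time, so we need certificates for all nearby directions. Given a positive probability density $\mu$ on $B$ and a vector-valued function $\nu$, define
$$\|\nu\|_a^2=\mathbb E_\mu\big|\mathbb E_\mu[\nu(\ell)/\mu(\ell)\mid\langle a,\ell\rangle]\big|^2,\qquad\nu^M(\ell)=\frac{\nu(M^{-1}\ell)}{|\det M|}.$$
When $\mu$ is bounded away from zero, the seminorm $\|\cdot\|_a$ is at most a constant times the supremum norm, uniformly in $a$. The following result is proved in Appendix A.2.

**Theorem 4.** *There are an even probability density $\mu$ on $B$, bounded away from zero, an odd $C^\infty$ map $\nu:\mathbb R^d\to\mathbb R^d$ supported in the interior of $B$, and matrices $M_m=I+O(|m-\theta|)$, continuous in $m$, such that $A=\int\ell\,\nu(\ell)^{\mathsf T}d\ell$ satisfies*
$$\operatorname{tr}(H^{1/2}A)\ge c,\qquad\|\nu^{M_m}\|_a^2\le\Delta_m(a)\quad\text{for all }a\in K\text{ and }m\text{ near }\theta.\tag{4}$$

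Taking $m=\theta$ and $a=x$ gives $A^{\mathsf T}x=0$. The range of $A$ thus lies in $x^\perp$, on which $H$ is positive definite because $\langle x,\theta\rangle=1$.

### 4.2 Construction

Fix $\epsilon\in(0,1/6)$ and $k=\lceil1/\epsilon\rceil$. Let the vector $\chi(\ell)$ list the components of all partial derivatives of $M\mapsto\nu^M(\ell)$ at $M=I$, of orders $1$ to $k-1$. These are bounded odd functions. By Taylor's theorem, uniformly in $\ell$,
$$\nu^M=\nu+C(M)\chi+O(\|M-I\|^k),\qquad\|C(M)\|=O(\|M-I\|),\tag{5}$$
for a matrix polynomial $C$. Also fix a linear function $\psi$ with $\int_B\ell\,\psi(\ell)\,d\ell=\theta$.

Split the rounds into $W=\lceil\ln^2T\rceil$ windows of length $n=\lfloor T/W\rfloor$, and give zero reward in any remaining rounds. Set
$$\sigma=T^{-\epsilon},\qquad\alpha=\frac{(\frac12-3\epsilon)\ln T}W,\qquad r_j=T^{-1/2+2\epsilon}e^{\alpha j},\qquad\tau_j=(r_j\sqrt T)^{-1/2}.$$
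Then $\alpha\to0$, and $r_j,\tau_j\le T^{-\epsilon}$ for $1\le j\le W$.

Draw independent vectors $z,\xi_1,\dots,\xi_W$, where $z/\sigma$ and the $\xi_j$ have fixed, compactly supported $C^1$ densities with finite Fisher information. Given these vectors, the rewards are independent, and in window $j$ they have density
$$p_j=\mu+r_j\big(\psi+\langle\nu,z\rangle+\tau_j\langle\chi,\xi_j\rangle\big)\quad\text{on }B.$$
The perturbation is odd and $p_j=(1+o(1))\mu$, so $p_j$ is a probability density for large $T$. Its mean is $r_j(\vartheta+O(\tau_j))$, where $\vartheta=\theta+Az$.

The whole sequence is drawn before play begins. The vectors $\xi_j$ prevent the learner from obtaining free information by comparing different windows.

### 4.3 Analysis

Fix a learner. By (1), the expected regret of a round in window $j$ against $x_\vartheta$ is at least $r_j[(1-\epsilon)\mathbb E\Delta_\vartheta(a_t)-O(\tau_j^2)]$. The total regret is therefore at least
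$$(1-\epsilon)\mathcal R-O(\sqrt T),\qquad\mathcal R=\sum_jr_j\sum_{t\in\text{window }j}\mathbb E\Delta_\vartheta(a_t).\tag{6}$$

For $1\le j\le W+1$, let $m_j$ be the conditional expectation of $\vartheta$ given the actions and observations of the first $j-1$ windows. Then $m_j\in\theta+x^\perp$ and $|m_j-\theta|=O(\sigma)$. Put $V_j=\mathbb E|\vartheta-m_j|_H^2$. For $t$ in window $j$, conditioning on the first $j$ windows and expanding $h$ gives
$$\mathbb E\Delta_\vartheta(a_t)=\mathbb E\Delta_{m_{j+1}}(a_t)+\mathbb E[h(\vartheta)-h(m_{j+1})]=\mathbb E\Delta_{m_{j+1}}(a_t)+\big(\tfrac12+o(1)\big)V_{j+1}.$$
Hence $\mathcal R=\mathcal E+(1+o(1))\mathcal V$, where
$$\mathcal E=\sum_jr_j\sum_{t\in\text{window }j}\mathbb E\Delta_{m_{j+1}}(a_t),\qquad\mathcal V=\frac n2\sum_jr_jV_{j+1}.$$
These are the costs of exploration and of estimation error. Balancing the two goes back to the stochastic lower bound of Rusmevichientong and Tsitsiklis (2010).

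**Estimation error.** We use the van Trees argument (Gill and Levit, 1995), with a direction of differentiation that depends on the data. Consider the parameters $(z,\xi_1,\dots,\xi_j)$ and the data of the first $j$ windows. As reference law for the data, take their law when all rewards are independent with density $\mu$. The joint density $P$ is then the product of the prior densities and of one factor
$$\mathbb E_\mu[\,p_i/\mu\mid\langle a_t,\ell\rangle=y_t\,]$$
for each round $t$ of each window $i\le j$. Define
$$\mathcal D=\nabla_z+\sum_{i\le j}\tau_i^{-1}C(M_{m_i})\nabla_{\xi_i},\qquad S=\mathcal D\ln P,\qquad J_j=\mathbb E|S|^2.$$
The coefficients of $\mathcal D$ and the vector $m_{j+1}$ depend only on the data. Integration by parts in the parameters therefore gives
$$\mathbb E\langle H^{1/2}(\vartheta-m_{j+1}),S\rangle=-\operatorname{tr}(H^{1/2}A).$$
By (4) and the Cauchy–Schwarz inequality,
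$$V_{j+1}J_j\ge c^2.\tag{7}$$

**Information.** The vector $S$ has one term for each factor of $P$. Order these terms chronologically, revealing $z$ first and $\xi_i$ at the start of window $i$. They are martingale differences, because $m_i$ is determined before $\xi_i$ is revealed. Their second moments therefore add.

The prior of $z$ contributes $O(\sigma^{-2})$. The prior of $\xi_i$ contributes $O(\sigma^2/\tau_i^2)=O(r_i\sigma^2\sqrt T)$. By (5),
$$\mathcal Dp_i=r_i\big(\nu+C(M_{m_i})\chi\big)=r_i\big(\nu^{M_{m_i}}+O(1/T)\big).$$
Since $p_i/\mu=1+o(1)$, inequality (4) shows that a round $t$ in window $i$ contributes at most $(1+o(1))\,r_i^2\,[\mathbb E\Delta_{m_i}(a_t)+O(1/T)]$.

Put $\alpha'=1-e^{-\alpha}$, so that $\sum_{j\ge i}\alpha'/r_j\le1/r_i$. Using $\sigma^{-2}/r_1\le\sqrt T$ and $W\sigma^2\to0$, we obtain
$$\sum_j\frac{\alpha'J_j}{r_j}\le O(\sqrt T)+(1+o(1))\sum_ir_i\sum_{t\in\text{window }i}\mathbb E\Delta_{m_i}(a_t).\tag{8}$$

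To compare the last sum with $\mathcal E$, use (1) again. For $m,m'$ near $\theta$,
$$\Delta_m(a)=\Delta_{m'}(a)+\Delta_m(x_{m'})+\langle x_{m'}-a,m-m'\rangle\le(1+\epsilon)\Delta_{m'}(a)+O(|m-m'|^2).$$
Since $(m_i)$ is a martingale, $\mathbb E|m_{i+1}-m_i|_H^2=V_i-V_{i+1}$. Summation by parts gives
$$n\sum_ir_i(V_i-V_{i+1})\le nr_1V_1+2(e^\alpha-1)\mathcal V=O(\sqrt T)+o(\mathcal V).$$
The right-hand side of (8) is thus at most $(1+\epsilon+o(1))\mathcal E+o(\mathcal V)+O(\sqrt T)$.

**Conclusion.** Add $\mathcal V$ to both sides of (8), and apply the arithmetic–geometric mean inequality and (7):
$$(1+\epsilon+o(1))\mathcal R+O(\sqrt T)\ge\sum_j\Big(\frac{\alpha'J_j}{r_j}+\frac{nr_jV_{j+1}}2\Big)\ge Wc\sqrt{2\alpha'n}=(c+o(1))\sqrt{(1-6\epsilon)\,T\ln T}.$$
Some realization of the rewards has at least the average regret in (6). Letting $T\to\infty$, then $\epsilon\downarrow0$ and $c\uparrow\gamma(\theta)$, proves Theorem 2.

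## 5 Evaluating the constant

### 5.1 A finite-dimensional program

For $\Sigma\succeq0$, consider the convex program
$$\gamma_\Sigma(\theta)=\max\big\{\operatorname{tr}(H_\theta^{1/2}A):\ |A^{\mathsf T}a|^2\le\Delta_\theta(a)\,a^{\mathsf T}\Sigma a\ \ \forall a\in K\big\}.\tag{9}$$
Let $\|\cdot\|_B$ be the norm with unit ball $B$. Its Gaussian type-2 constant $t_2$ is the least number such that $\mathbb E\|\sum_iZ_iv_i\|_B^2\le t_2^2\sum_i\|v_i\|_B^2$ for all finite families $(v_i)$, where the $Z_i$ are independent standard normals. The following theorem is proved in Appendix A.3.

**Theorem 5.** *Let $\theta$ be regular.*

*(a) $\gamma(\theta)\le\sup_\Sigma\gamma_\Sigma(\theta)$, where $\Sigma$ ranges over the second-moment matrices of distributions on $B$.*

*(b) Let $Z$ have a compactly supported Lipschitz density with Fisher information matrix at most $I$. If a matrix $G$ satisfies $GZ\in B$ almost surely and $\Sigma=GG^{\mathsf T}\succ0$, then $\gamma(\theta)\ge\gamma_\Sigma(\theta)$.*

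*(c) Let $\bar\gamma(\theta)$ be the supremum of $\gamma_\Sigma(\theta)$ subject to $\mathbb E_{X\sim\mathcal N(0,\Sigma)}\|X\|_B^2\le1$. Then $\bar\gamma(\theta)/8\le\gamma(\theta)\le t_2\,\bar\gamma(\theta)$.*

For $\Sigma\succ0$, inequality (1) shows that a small positive multiple of the orthogonal projection onto $x_\theta^\perp$ is feasible in (9). Hence $\gamma(\theta)>0$, which completes the proof of Theorem 1.

### 5.2 The Euclidean ball

Let $K=B$ be the unit ball and $|\theta|=1$, so that $H_\theta$ is the projection onto $\theta^\perp$. Probing an orthonormal basis that contains $\theta$, with unit masses, gives $s_\theta=d-1$ and $g_\theta=1$.

Conversely, take $\ell$ uniform on the sphere and $w=\sqrt{d/2}\,H_\theta\ell$. For unit $a$ we have $\mathcal I(a)=(1-\langle a,\theta\rangle^2)/2\le1-|\langle a,\theta\rangle|$, so this pair is a certificate. Therefore
$$\frac{d-1}{\sqrt{2d}}\le\Gamma\le\sqrt{d-1}.$$

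### 5.3 The elastic-net ball

Let $F(a)=\eta\|a\|_1+(1-\eta)|a|^2$, $K=\{F\le1\}$ and $B=K^\circ$. This body has corners when $\eta>0$, but Theorem 2 still applies.

**Corollary 6.** *There is an absolute constant $C_0$ such that, for all $d\ge2$ and $\eta\in[0,1)$,*
$$\frac{\sqrt d+\eta d}{72}\le\liminf_{T\to\infty}\frac{R_T}{\sqrt{T\ln T}}\le\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\ln T}}\le C_0(\sqrt d+\eta d).$$

*Lower bound.* Let $x$ be the positive multiple of $\mathbf 1$ on $\partial K$, let $\theta=\nabla F(x)$, and let $\Pi$ project onto $\mathbf 1^\perp$. In the positive orthant, $K$ coincides with a translated Euclidean ball (Citi, 2015). Thus $\theta$ is regular and $H_\theta=\Pi/(2(1-\eta))$.

Put $b=h(\mathbf 1)$, so that $1\le b\le\min\{\sqrt d,1/\eta\}$. Strong convexity of $F$ and $h(\theta)\ge1$ give
$$\Delta_\theta(a)\ge(1-\eta)|\Pi a|^2,\qquad\Delta_\theta(a)\ge1-\langle\mathbf 1,a\rangle/b.$$
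Take independent $Z_0,\dots,Z_d$ with density $\cos^2(z/2)/\pi$ on $[-\pi,\pi]$, whose Fisher information is one. The vector with coordinates $(Z_i+Z_0)/(2\pi b)$ lies in $B$. As in Shamir (2015), the shared noise $Z_0$ masks the feedback of all good actions.

Theorem 5(b) applies with $\Sigma=(I+\mathbf 1\mathbf 1^{\mathsf T})/(2\pi b)^2$. Using the first gap bound when $\langle\mathbf 1,a\rangle\ge b/2$ and the second otherwise, we find
$$\Delta_\theta(a)\,a^{\mathsf T}\Sigma a\ge(1-\eta)|\Pi a|^2/(4\pi b)^2.$$
Hence $A=\sqrt{1-\eta}\,\Pi/(4\pi b)$ is feasible, and $\gamma(\theta)\ge(d-1)/(4\sqrt2\,\pi b)\ge(\sqrt d+\eta d)/72$.

*Upper bound.* For $\eta>1/2$, use the general $O(d\sqrt{T\ln T})$ bound quoted in Section 1. For $\eta\le1/2$, let
$$\Phi(L)=\max_a\{\langle L,a\rangle+\beta\ln(1-F(a))\},$$
with maximizer $\bar a$, and put $\rho=1-F(\bar a)$. Linearizing the logarithm and using the 1-strong convexity of $F$ gives
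$$\Phi(L+v)\le\Phi(L)+\langle\bar a,v\rangle+\rho|v|^2/(2\beta).$$
Let $L$ be the sum of the past estimates. With probability $\rho/2$, play a uniformly random signed coordinate vector $a$ and set $\hat\ell=2d\,y\,a/\rho$. Otherwise play $\bar a/(1-\rho/2)$, which is feasible because $1-\rho\le(1-\rho/2)^2$, and set $\hat\ell=0$.

The mean action is $\bar a$, the estimate is unbiased, and $\mathbb E|\hat\ell|^2=2d|\ell|^2/\rho$. Since $K$ contains the ball of radius $1/(1+\eta\sqrt d)$, we have $|\ell|\le1+\eta\sqrt d$. Finally, $\Phi(0)=0$ and $\Phi(L)\ge(1-1/T)h(L)-\beta\ln T$. Summing as in Section 3.2 bounds the regret by
$$1+\beta\ln T+T(\sqrt d+\eta d)^2/\beta,$$
and optimizing $\beta$ finishes the proof. ∎

## 6 Discussion and Conclusions

On a smooth, positively curved body around the origin, the minimax regret is governed by a static design problem: estimate the reward vector as cheaply as possible, with errors weighted by the curvature in the worst direction. Solutions of that problem give the learner, and its dual certificates give the adversary.

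The elastic-net balls show that every power of the dimension between $\sqrt d$ and $d$ occurs. In particular, the $\ell_1$ and $\ell_2$ balls both have regret $\tilde O(\sqrt{dT})$, while their even mixture is asymptotically as hard as any action set, up to a constant.

The results are asymptotic. We have not bounded the horizon at which the limit is approached, nor the work needed to find the schemes. For bodies with corners or flat faces, Theorem 2 gives a lower bound at each regular direction, and a full characterization remains open.

## Appendix A. Proofs of theorems

The proofs below are written as numbered assertions, in the style of Lamport (2012).

### A.1 Proof of Theorem 3

Write $H=H_\theta$ and $\Delta=\Delta_\theta$.

1. Every certificate has value at most $\gamma(\theta)$.

   *Proof:* For a scheme, put $y_\omega=\langle a_\omega,\ell\rangle$. By (2) and the Cauchy–Schwarz inequality, the value equals
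$$\int\mathbb E\langle\mathbb E[w\mid y_\omega],H^{1/2}f_\omega(y_\omega)\rangle\,d\lambda\le\sqrt{s_\theta g_\theta}.$$

2. Let $c$ exceed the supremum of the values, and let $Q>0$. There is a finite list of weights $\lambda_i\ge0$, actions $a_i$ and bounded continuous functions $f_i$ such that, with $y_i=\langle a_i,\ell\rangle$ and $e(\ell)=H^{1/2}\ell-\sum_i\lambda_if_i(y_i)$,
$$\tfrac12\sum_i\lambda_i\big(\Delta(a_i)+|f_i(y_i)|^2\big)+Q|e(\ell)|<c\qquad\forall\ell\in B.$$

   *Proof:* On the compact set $B\times\{|w|\le Q\}$, consider the continuous functions
$$\Psi(\ell,w)=\langle w,H^{1/2}\ell\rangle+\sum_i\lambda_i\big[\tfrac12\Delta(a_i)+\tfrac12|f_i(y_i)|^2-\langle w,f_i(y_i)\rangle\big].$$
   They form a convex set, since lists can be concatenated. The claim says that some $\Psi$ has maximum below $c$. Otherwise, Hahn–Banach separation from the open convex set of functions with maximum below $c$ gives a probability law under which $\mathbb E\Psi\ge c$ for every $\Psi$.

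   As the weights are unbounded, every bracket then has nonnegative expectation. Bounded continuous functions are dense in $L^2$, so minimizing over $f_i$ gives $\mathcal I(a)\le\Delta(a)$ for all $a\in K$. The law is thus a certificate, and the empty list shows that its value is at least $c$. This is a contradiction.

3. Let $\epsilon\in(0,1)$, and let $U$ have an even $C^\infty$ density $u$ supported in $\epsilon B$. Define
$$\tilde f_i(y)=\mathbb Ef_i\big((1-\epsilon)y+\langle a_i,U\rangle\big),\qquad\tilde e(\ell)=\big((e1_B)*u\big)((1-\epsilon)\ell).$$
   For $\ell\in B$, we have $(1-\epsilon)H^{1/2}\ell=\sum_i\lambda_i\tilde f_i(y_i)+\tilde e(\ell)$ and $\frac12\sum_i\lambda_i(\Delta(a_i)+|\tilde f_i(y_i)|^2)\le c$.

   *Proof:* Apply 2 at $(1-\epsilon)\ell+U\in B$, average over $U$, and use Jensen's inequality.

4. We can write $\tilde e(\ell)=\int f_\omega(\langle a_\omega,\ell\rangle)\,d\lambda'$, with $a_\omega\in K$, $|f_\omega|\le c\operatorname{vol}B$ and $|\lambda'|=O_\epsilon(1/Q)$.

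   *Proof:* Use the Fourier representation by ridge functions, as in Barron (1993):
$$\tilde e(\ell)=(2\pi)^{-d}\int\operatorname{Re}\Big[\widehat{e1_B}(\omega)\,\hat u(\omega)\exp\big(\mathrm i(1-\epsilon)\langle\omega,\ell\rangle\big)\Big]d\omega.$$
   Here $\hat u$ is integrable, and $|\widehat{e1_B}|\le c\operatorname{vol}B/Q$ by 2. Take $a_\omega=\omega/N(\omega)$ and $d\lambda'=|\hat u(\omega)|\,d\omega/Q$.

5. Q.E.D.

   *Proof:* Combine the families in 3 and 4, and multiply their functions by $(1-\epsilon)^{-1}$ times the pseudoinverse of $H^{1/2}$. They now integrate to the projection of $\ell$ onto $\theta^\perp$. The remaining component is supplied by an atom of mass $1/Q$ at the action $\theta/N(\theta)$, with a function taking values in $\mathbb R\theta$. This atom adds no variance.

   The resulting scheme has $(s_\theta+g_\theta)/2\le c/(1-\epsilon)^2+O_\epsilon(1/Q)$. Letting $Q\to\infty$ and then $\epsilon\downarrow0$ gives $\gamma(\theta)\le c$. Together with 1, this proves the theorem.

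### A.2 Proof of Theorem 4

1. There is a certificate of value $c_0>c$ such that $(\ell,w)$ and $(-\ell,-w)$ have the same law.

   *Proof:* Use Theorem 3, and multiply both vectors by one independent random sign. This preserves the value and, by conditional Jensen, does not increase $\mathcal I$.

2. Choose $\epsilon\in(0,1/2)$ with $(1-\epsilon)(1-2\epsilon)c_0\ge c$, and take $U,u$ as in Appendix A.1, independent of $(\ell,w)$. Set
$$\mu_0(v)=\mathbb E\,u(v-(1-2\epsilon)\ell),\qquad\nu_0(v)=\mathbb E[w\,u(v-(1-2\epsilon)\ell)].$$
   Then $\mu=(1-\epsilon)\mu_0+\epsilon/\operatorname{vol}B$ and $\nu=(1-\epsilon)\nu_0$ have the required symmetry, support and regularity, and $\operatorname{tr}(H^{1/2}A)\ge c$.

   *Proof:* Both convolutions are smooth and supported in $(1-\epsilon)B$. The symmetries follow from 1, and the trace equals $(1-\epsilon)(1-2\epsilon)c_0$.

3. For $M$ near $I$ and all $a$, we have $\|\nu^M\|_a^2\le(1-\epsilon)\,\mathcal I(M^{\mathsf T}a)$.

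   *Proof:* Put $\ell'=(1-2\epsilon)\ell+U$. For bounded measurable $f$, conditioning on $\langle M^{\mathsf T}a,\ell\rangle$ and $U$ gives
$$\int\langle\nu_0^M(v),f(\langle a,v\rangle)\rangle\,dv=\mathbb E\langle w,f(\langle M^{\mathsf T}a,\ell'\rangle)\rangle\le\Big(\mathcal I(M^{\mathsf T}a)\int|f(\langle a,v\rangle)|^2\mu_0^M(v)\,dv\Big)^{1/2}.$$
   For $M$ near $I$, the density $\mu_0^M$ is supported in $B$ and is uniformly close to $\mu_0$, so $(1-\epsilon)\mu_0^M\le\mu$. Take the supremum over $f$ with $\mathbb E_\mu|f(\langle a,v\rangle)|^2\le1$.

4. With $\bar m=m/h(m)$, define $M_m=\bar mx^{\mathsf T}+(I-\bar mx_m^{\mathsf T})(I-\theta x^{\mathsf T})$. Then $M_m\theta=\bar m$, $M_m^{\mathsf T}x_m=x$ and $M_m=I+O(|m-\theta|)$.

   *Proof:* Use $\langle x,\theta\rangle=\langle x_m,\bar m\rangle=1$ and the fact that $m\mapsto x_m$ is $C^1$.

5. Let $E_m(a)=N(M_m^{\mathsf T}a)-N(a)$. As $m\to\theta$, we have $|E_m(a)|\le o(1)\,|a-x_m|^2$ uniformly on $\partial K$.

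   *Proof:* By 4 and (1), $E_m$ and its gradient vanish at $x_m$. On a fixed small ball around $x$, its Hessian tends uniformly to zero. On the rest of $\partial K$, $E_m$ tends uniformly to zero while $|a-x_m|$ stays bounded below.

6. For $m$ near $\theta$ and $a\in K$, we have $\mathcal I(M_m^{\mathsf T}a)\le(1+\epsilon)\Delta_m(a)$.

   *Proof:* The left-hand side is unchanged by nonzero scaling of $a$ and vanishes at zero. The right-hand side is affine, so its minimum on a chord through the origin is at an endpoint. It thus suffices to take $a\in\partial K$. Applying the certificate inequality to $M_m^{\mathsf T}a/N(M_m^{\mathsf T}a)$ and using 4 gives
$$\mathcal I(M_m^{\mathsf T}a)\le1-\frac{\langle a,\bar m\rangle}{1+E_m(a)}=\frac{\Delta_m(a)}{h(m)}+O(|E_m(a)|).$$
   Conclude with 5, (1) and $h(m)\to1$.

7. Q.E.D.

   *Proof:* Combine 2, 3, 4 and 6.

### A.3 Proof of Theorem 5

1. Part (a) holds.

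   *Proof:* Given a certificate, set $\Sigma=\mathbb E\ell\ell^{\mathsf T}$ and $A=\mathbb E\ell w^{\mathsf T}$. With $y=\langle a,\ell\rangle$, we have $|A^{\mathsf T}a|^2=|\mathbb E[y\,\mathbb E[w\mid y]]|^2\le\mathcal I(a)\,a^{\mathsf T}\Sigma a$. So $A$ is feasible in (9) and has the same value. Apply Theorem 3.

2. Part (b) holds.

   *Proof:* This is the score argument behind the inequality of Stam (1959). Let $p$ be the density of $Z$ and $S=-\nabla\ln p(Z)$. For feasible $A$, put $\ell=GZ$ and $w=A^{\mathsf T}\Sigma^{-1}GS$. For $y=\langle a,\ell\rangle$ and smooth $f$, integration by parts gives
$$\mathbb E\ell w^{\mathsf T}=A,\qquad\mathbb E\langle w,f(y)\rangle=\langle A^{\mathsf T}a,\mathbb Ef'(y)\rangle,\qquad a^{\mathsf T}\Sigma a\ \mathbb Ef'(y)=\mathbb E[\langle G^{\mathsf T}a,S\rangle f(y)].$$
   For $a\ne0$, the last identity implies $|\mathbb Ef'(y)|^2\le\mathbb E|f(y)|^2/(a^{\mathsf T}\Sigma a)$. Hence $\mathcal I(a)\le|A^{\mathsf T}a|^2/(a^{\mathsf T}\Sigma a)\le\Delta_\theta(a)$. Also $\mathcal I(0)=0$. The pair is thus a certificate of value $\operatorname{tr}(H_\theta^{1/2}A)$.

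3. $\gamma(\theta)\le t_2\bar\gamma(\theta)$.

   *Proof:* By Carathéodory's theorem, each $\Sigma$ in (a) is a finite convex combination of matrices $\ell\ell^{\mathsf T}$ with $\ell\in B$. Therefore $\mathbb E_{X\sim\mathcal N(0,\Sigma)}\|X\|_B^2\le t_2^2$. Use 1 and $\gamma_{k^2\Sigma}=k\gamma_\Sigma$.

4. $\gamma(\theta)\ge\bar\gamma(\theta)/8$.

   *Proof:* By monotonicity and scaling, it suffices to consider $\Sigma\succ0$. Let $X$ be standard normal and $\phi(z)=\|\Sigma^{1/2}z\|_B$, with $\mathbb E\phi(X)^2\le1$. Conditioning on $\langle v,X\rangle$ shows that $\phi(v)\le1$ for unit $v$.

   The function $\zeta=(1-\phi/2)_+$ is therefore $\frac12$-Lipschitz, and $\mathbb E\zeta(X)^2\ge1/4$. Let $Z$ have density proportional to $\zeta^2$ times the standard normal density. Its Fisher information in a unit direction $v$ is at most
$$4\,\mathbb E\big(\zeta(X)\langle v,X\rangle-2\langle v,\nabla\zeta(X)\rangle\big)^2\le16.$$
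   Since $\Sigma^{1/2}Z/2\in B$, we can apply 2 to $4Z$ with $G=\Sigma^{1/2}/8$.

5. Q.E.D.

   *Proof:* By 1–4.
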